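# Limits of Neural Representations: The Exact Sample Exponent of Wide Taylor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2020) showed that the quadratic Taylor model of a wide network, placed on a frozen one-hidden-layer representation, learns low-rank degree-$p$ polynomials in $d$ dimensions from $\widetilde O(d^{\lceil p/2\rceil})$ samples. One may try to improve this with a richer representation, or with a Taylor model of higher order $k$. We determine what the two achieve together. For $2\le k\le p$, the sample complexity under the best frozen representation, of any depth and any polynomial output dimension, is $\widetilde\Theta(d^{\gamma})$. Here $\gamma=\lceil p/2\rceil$ for $k=2$ and $\gamma=p/2$ for $k\ge3$, with one family of exceptions: $\gamma=\frac p2+\frac1{2(p-2)}$ when $p=2k-1$. Thus deeper representations do not help, no order beats $d^{p/2}$, and the exponent of the cubic model at degree five is exactly $8/3$. The lower bound is on the test risk of the trained model. It rests on a new inequality for the degree-$p$ part of a function whose values are product tensors.

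## 1 Introduction

Deep networks are thought to owe much of their sample efficiency to intermediate representations. Chen et al. [8] proposed a setting in which this effect can be measured. A representation $h:\mathbb S^{d-1}\to\mathbb R^D$ is frozen, and one term in the Taylor expansion of a wide two-layer network is trained on top of it. The term of order $k$, introduced by Bai and Lee [4], is

$$f_W(x)=\frac1{k!\sqrt m}\sum_{r=1}^m a_r\,\phi^{(k)}\big(w_{0,r}^\top h(x)\big)\big(w_r^\top h(x)\big)^k.\tag{1}$$

Order one is a kernel method, and needs about $d^p$ samples to learn a polynomial such as $(\beta^\top x)^p$. For order two and a whitened one-hidden-layer $h$, Chen et al. obtained $\widetilde O(d^{\lceil p/2\rceil})$. The representation supplies polynomials of half the degree, and the model multiplies two of them. They asked whether deeper representations give more. Their argument also suggests that order $k$, which multiplies $k$ factors, might achieve $d^{\lceil p/k\rceil}$.

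In this paper we settle both questions. Define

$$\nu=\Big\lfloor\frac pk\Big\rfloor,\qquad t=\frac{\big(p-2(k-1)\nu\big)_+}{2k-3},\qquad \gamma=\frac{p+t}2,\qquad N=d^{\gamma}.\tag{2}$$

We show that $N$ is the optimal sample complexity, up to logarithms. Some values of $\gamma$ follow.

| | $p=3$ | $p=4$ | $p=5$ | $p=6$ | $p=7$ | $p=9$ |
|---|---|---|---|---|---|---|
| $k=2$ | 2 | 2 | 3 | 3 | 4 | 5 |
| $k=3$ | 3/2 | 2 | 8/3 | 3 | 7/2 | 9/2 |
| $k=4$ | 9/5 | 2 | 5/2 | 3 | 18/5 | 9/2 |

Our contributions are the following.

- For all $p,k\ge2$ and **every** bounded measurable representation, the trained wide model needs $\widetilde\Omega(d^\gamma)$ samples (Section 3). In particular, no representation improves the exponent of [8] for the quadratic model, even for odd $p$.
- For $2\le k\le p+1$, a partially whitened one-hidden-layer representation achieves $\widetilde O(d^\gamma)$ (Section 4). Over all orders and representations, the rate of [8] can therefore be improved by exactly $\sqrt d$ for odd $p$, and not at all for even $p$.
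- We prove a level-$p$ inequality for product tensors of order $k$, with the sharp dimension factor $d^{\lfloor p/k\rfloor}$ (Section 5). It accounts for every exponent above $p/2$.

**Additional paper organization.** Section 2 fixes the setting, Section 6 discusses earlier work, and Section 7 lists what remains open. All proofs are in the appendices.

**Notations.** Let $\mu$ be the uniform measure on $\mathbb S^{d-1}$. Expectations over $x$ are under $\mu$ unless stated otherwise. We write $\Pi_j$ for the projection onto spherical harmonics of degree $j$, and $d_j$ for the dimension of that space. Vectors and tensors carry the Euclidean norm, and linear maps the operator norm. Put $L=\log(dDm)$. Constants $c,C>0$ may change between lines. They depend only on $p,k$ and on the constants $c_0,\Gamma$ below. We always assume $d\ge C$.

## 2 Preliminaries

**Problem setup.** We observe $n$ i.i.d. pairs $(x_i,y_i)\in\mathbb S^{d-1}\times\mathbb R$. The population and empirical risks for a loss $\ell$ are $\mathcal R$ and $\widehat{\mathcal R}$.

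**Assumption 1 (Loss).** As in [8], $\ell(\cdot,y)$ is convex, its first two derivatives are bounded by $1$, and $\ell(0,y)\le1$. In addition, $\ell\ge0$, $\ell(y,y)=0$, and $\ell(z,y)\ge c_0\min\{|z-y|,|z-y|^2\}$ whenever $|y|\le1$.

The additional conditions make errors costly, which any lower bound requires. An example is $\ell(z,y)=\log\cosh\frac{z-y}{1+|y|}$.

**Model, regularization, and representation.** In (1), the vectors $w_{0,r}\sim\mathsf N(0,I_D)$ and the uniform signs $a_r$ are independent and are not trained. As in [8], $\phi^{(k)}$ is the indicator of $[0,\infty)$. We write $g_w(v)=\mathbf 1\{w^\top v\ge0\}$. A *representation* is any bounded measurable $h$, rescaled so that $\|h(x)\|\le1$. The objective is

$$\widehat{\mathcal R}_\lambda(W)=\widehat{\mathcal R}(f_W)+\lambda|W|^2,\qquad |W|^2:=\sum_{r=1}^m\|w_r\|^{2k}.$$

For $k=2$ this is the objective of [8].

**Assumption 2 (Wide model).** $m\lambda\ge1/36$.

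The optimization guarantee in [8, Theorem 1] lies in this regime. For a radius $B_{w,\star}$, it takes $m\ge B_{w,\star}^4/\epsilon$ and $\lambda\ge\epsilon/(36B_{w,\star}^4)$.

**Training.** Fix $\Gamma\ge1$. We call $W$ a *$\Gamma$-minimizer* if $\widehat{\mathcal R}_\lambda(W)\le\Gamma\min\widehat{\mathcal R}_\lambda$. This includes the output of the algorithm in [8].

**Lemma 1.** *Under Assumptions 1 and 2 with $k=2$, every second-order stationary point of $\widehat{\mathcal R}_\lambda$ is a $144$-minimizer.*

**The exponent.** Write $p=\nu k+b$ with $0\le b<k$. Then $t>0$ exactly when $b>(k-2)\nu$. The cases are:

- $k=2$ with $p$ odd, where $t=1$;
- $p=2k-1$, where $t=1/(p-2)$;
- $k>p$, where $t=p/(2k-3)$.

From this list and (2),

$$0\le t\le1,\qquad (k-1)(\nu+t)\ge\gamma,\ \text{ with equality if }t>0.\tag{3}$$

## 3 Taylor models with representations: a lower bound

The hard targets are single monomials in a random direction:

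$$f_\theta(x)=\Big(\frac{\sqrt d\,\theta^\top x}{2\sqrt p}\Big)^p,\qquad\theta\sim\mu.$$

They satisfy $\mathbb E_xf_\theta^2=\mathbb E_\theta f_\theta^2\le1$. The representation is frozen first, and the task is chosen afterwards. Probabilities are over $\theta$, the sample, and the initialization. Throughout this section $p,k\ge2$, and Assumptions 1 and 2 hold.

**Theorem 1 (Lower bound for every representation).** *For every $h$ and $m$ there is a set $H\subseteq\mathbb S^{d-1}$ with $\mu(H)\ge c/L$ such that the following holds. Let $x$ be uniform on $H$, let $y=f_\theta(x)$, and let $n\le d^\gamma/L^C$. With probability at least $0.9$, every $\Gamma$-minimizer has*
$$\mathcal R(f_W)\ge c.$$
*If $h(x)^\top h(x')$ depends only on $x^\top x'$, one can take $H=\mathbb S^{d-1}$.*

The labels here are noiseless, and the input density is $O(L)$ relative to $\mu$. Depth does not enter the bound, and $D$ and $m$ enter only through logarithms.

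A representation may also be fitted to the input distribution, as in the whitening step of [8]. The next theorem fixes that distribution in advance.

**Theorem 2 (Uniform inputs).** *Let $x\sim\mu$ and let $h$ be any representation.*

1. *(Excess risk) Fix $\tau,\eta,A>0$. There is $\epsilon>0$, independent of $d$ and $h$, such that the following holds for large $d$. If $D,m\le d^A$ and $n\le d^{\gamma-\eta}$, there is a set $G$ such that, for the labels $y=f_\theta(x)\mathbf 1_G(x)$, with probability at least $0.9$ every $\Gamma$-minimizer has*
$$\mathcal R(f_W)>(1+\tau)\mathcal R(f_\theta)+\epsilon.$$
2. *(Generalization bounds) Let $y=f_\theta(x)$ and $B^2\le m$. Suppose that, with probability at least $1/2$, some $W$ with $|W|\le B$ has risk at most $c$. Then for $n\le d^\gamma/L^C$ and independent uniform signs $\xi_i$,*
$$\mathbb E\sup_{|W|\le B}\frac1n\sum_i\xi_if_W(x_i)\ge\frac14.$$

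**No gain from depth.** Part 1 rules out a guarantee of the form in [8, Theorem 2] with an exponent below $\gamma$, for any frozen $h$. Part 2 uses the same tasks for all $h$, so it applies to every draw of a random representation. Below $d^\gamma$ samples, any such norm ball that can express the target also fits random labels.

**Overview of techniques.** We compare the norm needed to memorize the sample with the norm needed to predict. Suppose first that $\|h(x)\|=1$, that distinct inputs have well-separated images, and that the largest eigenvalue of $\mathbb E[hh^\top]$ is $q$.

1. **Memorizing.** The sample can be fitted with $|W|^2\approx\min\{n^2,\,n/q^{k-1}\}$. The first bound fits each point separately. The second spends $k-1$ of the $k$ factors on high-variance directions.
2. **Predicting.** By Section 5, any accurate predictor has $|W|^2\gtrsim B^2:=d^p/\min\{1,d^\nu q\}$.

Learning thus requires $n\gtrsim\max\{B,B^2q^{k-1}\}$. The best choice is $q=d^{-(\nu+t)}$, which gives $d^\gamma$.

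A general $h$ can have different norms, clusters and covariances in different regions. Appendix B constructs one function $\kappa(x)$ that controls both costs near each input.

## 4 Learning with partially whitened representations

Let $Y_j(x)\in\mathbb R^{d_j}$ list an orthonormal basis of the degree-$j$ harmonics. Define

$$h_\star(x)=\frac1{\sqrt{p+1}}\bigoplus_{j=0}^{\lceil p/k\rceil}d^{-\max\{j,\,\nu+t\}/2}\,Y_j(x).\tag{4}$$

Since $\|Y_j\|^2=d_j\le d^j$, we have $\|h_\star\|\le1$. Its entries are polynomials of degree at most $\lceil p/k\rceil$. Almost surely, these are spanned by $O(d^{\lceil p/k\rceil})$ neurons $(v^\top x+b)^{\lceil p/k\rceil}$ with Gaussian $(v,b)$. So $h_\star$ is one random hidden layer followed by a linear map.

Following [8], we compete with low-rank polynomials

$$f_\star(x)=\sum_{i=1}^{r_\star}\alpha_i(\beta_i^\top x)^{p_i},\qquad|\alpha_i|\le1,\quad p_i\le p,\quad\|(\beta_i^\top x)^{p_i}\|_{L_2(\mu)}\le1.\tag{5}$$

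**Theorem 3 (Matching upper bound).** *Let $2\le k\le p+1$ and $h=h_\star$, and let Assumption 1 hold. Let the inputs have density at most $d$ relative to $\mu$, with arbitrary labels. Let $f_\star$ be as in (5) and let $\epsilon\in(0,1)$. Take*
$$\lambda=\frac{\epsilon}{(r_\star N)^2},\qquad m\ge\Big(\frac{r_\star N}{\epsilon}\Big)^2,\qquad n\ge\frac{r_\star^2\,d^\gamma}{\epsilon^3}\log^C(dmn).$$
*With probability at least $0.9$, every $\Gamma$-minimizer has $\mathcal R(f_W)\le\Gamma\,\mathcal R(f_\star)+C\epsilon$.*

These parameters satisfy Assumption 2, and the theorem covers all the distributions used in Section 3. Hence the exponent $\gamma$ is exact.

**How much to whiten.** For $k=2$, all weights in (4) are equal, which is the full whitening of [8]. For $(p,k)=(5,3)$, the linear features have variance of order $d^{-4/3}$ and the quadratic ones $d^{-2}$. More variance in the linear features makes memorization cheaper, while less makes the target more expensive.

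## 5 A level-$p$ inequality for product tensors

In this section, $L$ may be any number at least $\log(dD)$.

**Theorem 4 (Level-$p$ inequality).** *Let $b:\mathbb S^{d-1}\to[-1,1]$ and $v_1,\dots,v_k:\mathbb S^{d-1}\to\mathbb R^D$ be measurable, with $\|v_j\|\le2$. Let $\eta\ge e^{-pL}$, and suppose that for every $j$,*
$$\mathbb E[v_jv_j^\top]\preceq qI,\qquad\mathbb E\Big[b^2\prod_{i\ne j}\|v_i\|^2\Big]\le\eta.$$
*Then*
$$\big\|\Pi_p(b\,v_1\otimes\cdots\otimes v_k)\big\|_{L_2}^2\le L^C\,d^{\lfloor p/k\rfloor}\,q\,\eta.$$

**Where the floor comes from.** If the $v_j$ were polynomials of low degree, one could differentiate their product $p$ times. Some factor would then receive at most $\lfloor p/k\rfloor$ derivatives. Theorem 4 obtains the corresponding bound with no regularity assumption.

The power of $d$ is sharp. Split $p$ into parts $p_j\in\{\nu,\nu+1\}$, and take $b=\eta=1$ and $v_j=Y_{p_j}/\sqrt{d_{p_j}}$. Then $q\asymp d^{-\nu}$, while the left side tends to $1$.

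The proof goes through a dual statement. For a tensor $T$, let $\|T\|_{\rm inj}$ be the supremum of $\langle T,v_1\otimes\cdots\otimes v_k\rangle$ over unit vectors. Let $T[v]_j$ be its contraction with $v$ in mode $j$.

**Theorem 5 (Injective norm of a tensor-valued harmonic).** *Let $P$ be a spherical harmonic of degree $p$ with values in $(\mathbb R^D)^{\otimes k}$. Suppose that $\mathbb E\|P(x)[v]_j\|^2\le\sigma^2$ for all $j$ and all unit $v$. Then for every $\omega\ge L$,*
$$\big(\mathbb E\|P(x)\|_{\rm inj}^\omega\big)^{1/\omega}\le\omega^C\,d^{\lfloor p/k\rfloor/2}\,\sigma.$$

We replace $x$ by $p$ independent Gaussian vectors. We then show that, up to a controlled error, any chosen mode can absorb at least one of them. We always choose the mode that has absorbed the fewest so far. The details are in Appendix D.

## 6 Related work

**Kernels and Taylor models.** Lower bounds at order one follow from spectral or dimension arguments [11, 13]. Bai and Lee [4] gave upper bounds at order $k$ on the raw input. These gain at most $d^{k-1}$ over kernels, so they reach $d^{p/2}$ only when $k\ge p/2+1$. Nichani, Bai and Lee [18] combined orders one and two to learn a dense low-degree polynomial plus a low-rank term of degree $p$, from $\widetilde O(d^{p-1})$ samples. We know of no published lower bound for (1) with $k\ge2$ that covers general representations. Lemma 1 is a variant of the landscape arguments in [4, 8].

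**Learning low-rank polynomials and tensors.** The exponent $\lceil p/2\rceil$ also arises in tensor recovery by matrix unfolding [17], and tensor norms are known to improve on unfolding in tensor completion [24]. Lower bounds obtained by exhibiting a cheap interpolant appear in [3] for two-layer ReLU networks. The correlational query bound of [10] also involves $d^{p/2}$, but it concerns targets with no low-degree part, whereas $f_\theta$ has one. Our barrier is a property of the model. Other algorithms learn rank-one polynomials of Gaussian inputs from nearly $d$ samples [9], and methods that learn their intermediate features fall outside our setting [19, 21, 23].

**Random tensors and isoperimetry.** Matrix-valued chaoses can be bounded by iterating the noncommutative Khintchine inequality [6, 12]. Our proof of Theorem 5 also iterates that inequality, and adds the absorption step. Other bounds for Gaussian chaoses and injective norms appear in [1, 2, 5, 15]. The closest relative of Theorem 4 is due to Rashtchian and Raynaud [20]: a set $\mathcal A\subseteq\{0,1\}^d$ has at most $|\mathcal A|\,d^{\lfloor p/2\rfloor}\,\mathrm{polylog}|\mathcal A|$ pairs within distance $p$. This is the hypercube analogue of the case $k=2$ in which $v_1=v_2$ lists the characters indexed by $\mathcal A$.

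## 7 Conclusion

For wide Taylor models on frozen representations, one hidden layer is as good as any depth, and the best exponent over all orders is $p/2$. Order at most three attains it, except at $p=5$, where order four is needed.

Our results have three limitations. First, the lower bound uses the indicator gate and the norm penalty of Section 2, and the hard tasks in Theorem 1 and Theorem 2(1) may depend on the frozen $h$. Second, for $k\ge3$ we give no efficient algorithm for finding a $\Gamma$-minimizer. Third, for $k>p+1$ we show that the exponent exceeds $p/2$, but we do not determine it.

## Appendix A. Technical tools and proofs for Section 2

### A.1 Standard facts

**(F1) Funk–Hecke.** The dimensions $d_j$ are nondecreasing, and $d_j\ge\binom dj$. For $\varphi_\theta(x)=\varphi(\theta^\top x)$ and vector-valued $F$,
$$\mathbb E_\theta\big\|\mathbb E_x[\varphi_\theta F]\big\|^2=\sum_j\|\Pi_j\varphi_\theta\|_{L_2}^2\,\|\Pi_jF\|_{L_2}^2\big/d_j.$$

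**(F2) Hypercontractivity [7].** A harmonic $Y$ of degree $j$ satisfies $\|Y\|_{L_\omega}\le\omega^{j/2}\|Y\|_{L_2}$ for $\omega\ge2$. Minkowski's inequality extends this to vector-valued $Y$.

**(F3) Bessel.** If $\mathbb E[vv^\top]\preceq qI$, then $\|\mathbb E[v\otimes F]\|^2\le q\,\mathbb E\|F\|^2$.

**(F4) Hermite expansion [8, Appendix B.2].** In orthonormal Hermite polynomials, $\mathbf 1\{z\ge0\}=\sum_j\hat g_j\mathrm{He}_j(z)$, with $\sum_{j\ge J}\hat g_j^2\ge cJ^{-1/2}$. For unit $u,u'$ and standard Gaussian $w$, we have $\mathbb E[\mathrm{He}_i(w^\top u)\mathrm{He}_j(w^\top u')]=\mathbf 1\{i=j\}(u^\top u')^j$.

### A.2 Proof of Lemma 1

Let $W$ be a second-order stationary point, and put $\Phi(f)=\frac1n\sum_i\ell'(f_W(x_i),y_i)f(x_i)$. The derivative along $W$ vanishes, so $\Phi(f_W)=-2\lambda|W|^2$.

Fix any $V$. The second derivative obtained by moving only $w_r$, in the direction $v_r$, is nonnegative. Summing over $r$ and using $\ell''\le1$ gives
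$$0\le2\Phi(f_V)+\Big(\frac1m+12\lambda\Big)\sum_r\|w_r\|^2\|v_r\|^2\le2\Phi(f_V)+48\lambda|W||V|.$$
By convexity of the loss,
$$\widehat{\mathcal R}(f_W)-\widehat{\mathcal R}(f_V)\le\Phi(f_W)-\Phi(f_V)\le-2\lambda|W|^2+24\lambda|W||V|\le-\lambda|W|^2+144\lambda|V|^2.\qquad\square$$

### A.3 From expectations to finite width

**Lemma 2.** *Let $(w,z_1,\dots,z_k)$ be jointly distributed, with $w\sim\mathsf N(0,I_D)$ and $M=\mathbb E\prod_j\|z_j\|^2<\infty$. Let*
$$f(x)=\mathbb E\Big[g_w(h(x))\prod_jz_j^\top h(x)\Big].$$
*There is a random $V$, defined jointly with the initialization, such that $\mathbb E|V|^2\le CM$ and $\mathbb E(f_V(x)-f(x))^2\le CM/m$ for all $x$.*

*Proof.* Rescale the $z_j$ to have equal norms, keeping their tensor product. For each $r$, draw an independent copy of the tuple and independent signs $\xi_1,\dots,\xi_k$. Set
$$w_{0,r}=w,\qquad a_r=\prod_j\xi_j,\qquad v_r=m^{-1/(2k)}\sum_j\xi_jz_j.$$
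The initialization has the correct law, and $\mathbb E|V|^2\le k^{2k}M$. For real $b_j$ we have $\mathbb E_\xi[\prod_j\xi_j\,(\sum_j\xi_jb_j)^k]=k!\prod_jb_j$. Hence $f_V(x)$ is an average of $m$ i.i.d. terms with mean $f(x)$ and second moment at most $CM$. $\square$

## Appendix B. Proofs for Section 3

The hypotheses of Theorems 1 and 2 allow us to assume that $L\le d^{1/3}$ and $n\le N\le d^p$. Put
$$\zeta=\frac1{md^p}\ge e^{-pL},\qquad\delta=d^{-2p-2}.$$

### B.1 The capacity of a representation

Let $u(x)=h(x)/\|h(x)\|$, taking a fixed unit vector where $h(x)=0$. We attach three numbers to each input.

**Size.** Let $s(x)=\|h(x)\|^k$. By Cauchy–Schwarz, $|f_W(x)|\le s(x)|W|$.

**Separation.** Consider the pseudometric $\operatorname{dist}(x,x')=\min_\pm\|u(x)\pm u(x')\|$. Let $\rho(x)$ be the largest $\rho\in[0,1]$ with $\mu\{x':\operatorname{dist}(x,x')<\rho\}\le\delta$.

Call a sample *separated* if $\operatorname{dist}(x_i,x_j)\ge\rho(x_i)$ for all $i\ne j$. If the input density is at most $d$, this fails with probability at most $n^2d\delta\le1/d$.

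**Alignment.** Let $Q_0$ maximize $\mathbb E\log(u^\top Q_0u+1/D)$ over positive semidefinite matrices of trace one. Put $Q=Q_0+I/D$ and $q(x)=u(x)^\top Qu(x)\in[1/D,2]$. For unit $v$, differentiating from $Q_0$ towards $vv^\top$ gives $\mathbb E[(v^\top u)^2/q]\le\mathbb E[u^\top Q_0u/q]\le1$. Thus
$$\mathbb E[uu^\top/q]\preceq I.\tag{6}$$

The *capacity* of $h$ at $x$ is
$$\kappa(x)=s(x)^2\,\rho(x)\,\big(q(x)^{k-1}+1/N\big)\in[0,C].$$

### B.2 The cost of memorization

**Lemma 3.** *Let $x_1,\dots,x_n$ be separated, and suppose that $S=\sum_{i:y_i\ne0}y_i^2/\kappa(x_i)$ is finite. There is a random $V$ with*
$$\mathbb E|V|^2\le C\sqrt L\,S,\qquad\mathbb E(f_V(x_j)-y_j)^2\le C\sqrt L\,S/m\quad\text{for all }j.$$
*Consequently, with probability at least $0.99$ over the initialization, every $\Gamma$-minimizer has $|W|^2\le C\sqrt L\,S$.*

*Proof.* A subscript $i$ denotes evaluation at $x_i$. Sums over $i$ run over indices with $y_i\ne0$, for which $s_i,\rho_i>0$.

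*Isolating a point.* Let $J_i=\lceil2\rho_i^{-2}\log(1/\zeta)\rceil$. For $j\ne i$, separation gives $|u_i^\top u_j|^{J_i}\le(1-\rho_i^2/2)^{J_i}\le\zeta$. Define
$$\eta_i(w)=\frac{\sum_{l\ge J_i}\hat g_l\,\mathrm{He}_l(w^\top u_i)}{\sum_{l\ge J_i}\hat g_l^2}.$$
By (F4), $\mathbb E[\eta_ig_w(u_i)]=1$ and $\|\eta_i\|_{L_2}^2\le C\sqrt L/\rho_i$. For $j\ne i$, (F4) also gives
$$|\mathbb E[\eta_ig_w(u_j)]|\le\zeta,\qquad|\mathbb E[\eta_i\eta_j]|\le\zeta\|\eta_i\|_{L_2}\|\eta_j\|_{L_2},$$
the latter whenever $\eta_j$ is defined.

*The interpolant.* Independently of $w$, draw $z$ from the equal mixture of $\mathsf N(0,Q)$ and the uniform law on $u_1,\dots,u_n$. Put $M_j=\mathbb E(z^\top u_j)^{2k-2}$. Gaussian moment bounds, $\operatorname{tr}Q=2$ and $n\le N$ give
$$\tfrac12\big(q_j^{k-1}+1/N\big)\le M_j\le C,\qquad\mathbb E\big[\|z\|^{2k-2}(z^\top u_j)^{2k-2}\big]\le CM_j.$$
Set $b_i=y_i/(s_iM_i)$, so that $\sum_ib_i^2M_i/\rho_i\le2S$. Apply Lemma 2 with
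$$z_1=\dots=z_{k-1}=z,\qquad z_k=\sum_ib_i\,\eta_i(w)\,(z^\top u_i)^{k-1}u_i.$$
Averaging first over $w$ gives
$$\mathbb E\prod_l\|z_l\|^2\le C(1+n\zeta)\sum_ib_i^2M_i\|\eta_i\|_{L_2}^2\le C\sqrt L\,S.$$
The function $f$ of Lemma 2 satisfies
$$f(x_j)=s_j\sum_ib_i\;\mathbb E[\eta_ig_w(u_j)]\;\mathbb E\big[(z^\top u_i)^{k-1}(z^\top u_j)^{k-1}\big]\;u_i^\top u_j.$$
The term $i=j$ equals $y_j$, and is absent if $y_j=0$. The other terms total at most $C\zeta\sum_i|b_i|\sqrt{M_i}\le C\zeta\sqrt{nS}\le C\sqrt{S/m}$ in absolute value. This proves both bounds on $V$.

*The consequence.* Assumption 1 gives $\ell(z,y)\le(z-y)^2/2$. With Assumption 2, we get $\mathbb E\widehat{\mathcal R}_\lambda(V)\le C\lambda\sqrt L\,S$. Now use Markov's inequality and $\lambda|W|^2\le\Gamma\widehat{\mathcal R}_\lambda(V)$. $\square$

### B.3 Averages over small sets

Let $\chi_\theta(x)=\mathbf 1\{|\sqrt d\,\theta^\top x|\le2\}$.

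**Lemma 4.** *Let $\mu(K)\ge\zeta\delta$.*

*(a) Let $\varphi_\theta(x)=\varphi(\theta^\top x)$ be bounded by $2$ and orthogonal to all polynomials of degree below $j_0$, where $1\le j_0\le p$. If $v$ does not depend on $\theta$ and $\|v\|\le1$ on $K$, then $\mathbb E_\theta\|\mathbb E[\varphi_\theta v\mid K]\|^2\le C(L^2/d)^{j_0}$.*

*(b) $\mathbb P_\theta\big(\mathbb E[\chi_\theta\mid K]<1/2\big)\le Cd^{-p}$.*

*Proof.* Let $J=\lceil(4p+2)L\rceil$, so that $\mu(K)\ge d^pe^{-J}$ and $J^2\le d$.

(a) By (F1), it suffices to bound $\|\Pi_j(\mathbf 1_Kv)\|_{L_2}^2/(\mu(K)^2d_j)$ for each $j\ge j_0$. Duality, Hölder's inequality and (F2) give
$$\|\Pi_j(\mathbf 1_Kv)\|_{L_2}\le J^{j/2}\mu(K)^{1-1/J}\le eJ^{j/2}\mu(K).$$
For $j\le J$ we have $d_j\ge(d/J)^j$, so the ratio is at most $e^2(J^2/d)^{j_0}$. For $j>J$ it is at most $1/(\mu(K)d_J)\le d^{-p}$.

(b) Let $\Sigma=\mathbb E[xx^\top\mid K]$, which has trace one. Hölder's inequality and (F2) give $\|\Sigma\|\le CL/d$. So the function $\theta\mapsto(d\,\theta^\top\Sigma\theta)^{1/2}$ is $C\sqrt L$-Lipschitz, and its mean is at most $1$. By concentration on the sphere, $d\,\theta^\top\Sigma\theta\le2$ except with probability $2e^{-cd/L}$. On that event, Markov's inequality gives $\mathbb E[\chi_\theta\mid K]\ge1/2$. $\square$

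### B.4 The cost of prediction

**Lemma 5.** *There is a constant $c_2>0$ with the following property. Let $\bar\kappa\ge1/m$, and let $H\subseteq\{\kappa\le\bar\kappa\}$ have $\mu(H)\ge1/d$. With probability at least $0.99$ over $\theta$ and the initialization, all $W$ satisfy*
$$\mathbb E\big[\mathbf 1_H\,\ell(f_W,f_\theta)\big]\ge c_2\,\mu(H)-L^C|W|\sqrt{\bar\kappa/N}.$$

*Proof.* **Step 1: classes and cells.** Divide $H\cap\{s\ge\zeta\}$ into $O(L^3)$ classes $A$. Each class has powers of two $s_A,\rho_A,q_A$ such that, on $A$,
$$s\in[s_A/2,s_A),\qquad\max\{\rho,\zeta\}\in[\rho_A/2,\rho_A),\qquad q\in[q_A/2,q_A).$$
Since $\zeta\le\bar\kappa$,
$$s_A^2\rho_A\big(q_A^{k-1}+1/N\big)\le C\bar\kappa.\tag{7}$$

Each class splits into at most $2/\delta$ cells on which $u$ has diameter at most $4\rho_A$. If $\rho_A>1$, one cell suffices. Otherwise, every open $\operatorname{dist}$-ball of radius $\rho_A$ centered in $A$ has measure above $\delta$. A maximal $2\rho_A$-separated subset of $A$ therefore has at most $1/\delta$ points. Group the points of $A$ by their nearest center and by the sign attaining the distance.

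Remove from each class its cells of measure below $\zeta\delta$. Let $H'$ consist of these cells and of $H\cap\{s<\zeta\}$. Then $\mathbb E[\mathbf 1_{H'}s]\le CL^3\zeta$.

**Step 2: a test function.** Restrict the law of $\sqrt d\,\theta^\top x$ to $[-2,2]$, and let $P_p$ be its monic orthogonal polynomial of degree $p$. Put $\chi=\chi_\theta$ and $\psi=4^{-p}P_p(\sqrt d\,\theta^\top x)\chi$.

The roots of $P_p$ lie in $[-2,2]$, so $|\psi|\le\chi$. By construction, $\Pi_j\psi=0$ for $j<p$. The number $c_1=\mathbb E[\psi f_\theta]$ is a fixed positive multiple of $\mathbb E\psi^2$. It is bounded below uniformly in $d$, since the density of $\sqrt d\,\theta^\top x$ is bounded below on $[-2,2]$. Also $|\chi f_\theta|\le1$, so $c_1\le1$.

On each remaining cell $K$, define
$$\tilde\psi=\psi-\pi_K\chi,\qquad\pi_K=\frac{\mathbb E[\psi s\mid K]}{\mathbb E[\chi s\mid K]}\in[-1,1],$$
with $0/0=0$. On $H'$ put $\tilde\psi=\psi$. Then $|\tilde\psi|\le2\chi$ and $\mathbb E[\mathbf 1_K\tilde\psi s]=0$. The two parts of Lemma 4 give
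$$\mathbb E_\theta\pi_K^2\le C(L^2/d)^p.\tag{8}$$
Apply Lemma 4(a) to $\psi f_\theta-c_1$ on $H$, with $j_0=1$. Together with (8), this shows that with probability $1-o(1)$,
$$\mathbb E[\mathbf 1_H\tilde\psi f_\theta]\ge c_1\mu(H)/2.\tag{9}$$

**Step 3: correlation with one neuron.** Fix a class $A$ and let $T^A_w=\mathbb E[\mathbf 1_A\tilde\psi\,g_w(h)h^{\otimes k}]$. We claim that
$$\mathbb E_{\theta,w}\|T_w^A\|^2\le L^C\bar\kappa/N.\tag{10}$$

On each cell $K\subseteq A$, let $\bar u=\mathbb E[u\mid K]$ and $u^\circ=u-\bar u$. Within this step, set $u,\bar u,u^\circ$ to zero outside $A$. By (6),
$$\mathbb E[\bar u\bar u^\top]+\mathbb E[u^\circ u^{\circ\top}]=\mathbb E[uu^\top]\preceq q_AI.$$
A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Hence $\mathbb P_w(g_w(u)\ne g_w(\bar u))\le\|u^\circ\|\le4\rho_A$.

Because $\mathbb E[\mathbf 1_K\tilde\psi s]=0$ on each cell,
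$$T_w^A=\mathbb E\Big[\tilde\psi s\big(g_w(u)u^{\otimes k}-g_w(\bar u)\bar u^{\otimes k}\big)\Big]=s_A\sum_F\mathbb E[\tilde\psi F].$$
The sum has $2^k$ terms $F=b\,v_1\otimes\cdots\otimes v_k$. None depends on $\theta$, and they are of three types.

1. $b=\mathbf 1_A\frac s{s_A}(g_w(u)-g_w(\bar u))$, and every $v_j$ equals $u$.
2. $b=\mathbf 1_A\frac s{s_A}g_w(\bar u)$, each $v_j$ is $\bar u$ or $u^\circ$, and $u^\circ$ occurs at least twice.
3. As in type 2, but $u^\circ$ occurs exactly once.

*The correction $\tilde\psi-\psi$.* In every type, one factor $v_j$ can be removed so that the remaining tensor $F'$ has $\mathbb E_w\|F'(x)\|^2\le C\rho_A$ for all $x$. In type 3 we remove a copy of $\bar u$, which exists since $k\ge2$. By (F3) and (8),
$$\mathbb E_{\theta,w}\|\mathbb E[(\tilde\psi-\psi)F]\|^2\le L^Cd^{-p}q_A\rho_A.$$

*Type 3 against $\psi$.* Up to the order of the factors,
$$\mathbb E[\psi F]=\mathbb E\Big[g_w(\bar u)\,\bar u^{\otimes(k-1)}\otimes\mathbb E\big[\psi\tfrac s{s_A}u^\circ\mid K(x)\big]\Big],$$
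where $K(x)$ is the cell of $x$. By (F3) and Lemma 4(a), its expected squared norm is at most $L^Cd^{-p}q_A\rho_A^2$.

*Types 1 and 2 against $\psi$.* Here $\mathbb E_{w,x}[b^2\prod_{i\ne j}\|v_i\|^2]\le C\rho_A$ for **every** $j$. For each $w$, apply Theorem 4 with $\eta=\zeta+\sum_j\mathbb E_x[b^2\prod_{i\ne j}\|v_i\|^2]$. Since $\zeta\le\rho_A$, this gives $\mathbb E_w\|\Pi_pF\|_{L_2}^2\le L^Cd^\nu q_A\rho_A$. We also have $\mathbb E_w\|F\|_{L_2}^2\le C\rho_A$. By (F1),
$$\mathbb E_{\theta,w}\|\mathbb E[\psi F]\|^2\le\mathbb E_w\Big[\frac{\|\Pi_pF\|_{L_2}^2}{d_p}+\frac{\|F\|_{L_2}^2}{d_{p+1}}\Big]\le L^Cd^{-p}\rho_A\Big(\min\{1,d^\nu q_A\}+\frac1d\Big).$$

This last bound dominates the previous two. It remains to use the value of $\gamma$. For every $q>0$,
$$\max\Big\{\min\{1,d^\nu q\},\ \frac1d\Big\}\le d^{-t}\big(Nq^{k-1}+1\big)=\frac{d^p}N\Big(q^{k-1}+\frac1N\Big).\tag{11}$$
This is immediate if $t=0$. If $t>0$, put $X=d^{\nu+t}q$. By (3), the middle term equals $d^{-t}(X^{k-1}+1)$. That is at least $d^{-t}X=d^\nu q$, and at least $1/d$. Combining (7) and (11) proves (10).

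**Step 4: the risk.** By Cauchy–Schwarz,
$$|\mathbb E[\mathbf 1_H\tilde\psi f_W]|\le|W|\Big(CL^3\zeta+\sum_A\Big(\frac1m\sum_r\|T^A_{w_{0,r}}\|^2\Big)^{1/2}\Big).$$
Note that $\zeta\le\sqrt{\bar\kappa/N}$. By (10) and Markov's inequality, the factor multiplying $|W|$ is at most $L^C\sqrt{\bar\kappa/N}$ with probability at least $0.995$.

For $|\alpha|\le1$ and all real $z$, we have $\min\{|z|,z^2\}\ge\alpha z-\alpha^2/4$. Take $\alpha=c_1\tilde\psi/4$, and recall that $|f_\theta|\le1$ wherever $\tilde\psi\ne0$. Assumption 1 then gives, pointwise on $H$,
$$\ell(f_W,f_\theta)\ge\frac{c_0c_1}4\Big(\tilde\psi\,(f_\theta-f_W)-\frac{c_1}4\Big).$$
Integrating over $H$ and using (9) proves the lemma. $\square$

### B.5 Proofs of Theorems 1 and 2

For a ratio $\Lambda\ge2$, put $\kappa_j=\Lambda^j/m$. Define the bands $H_0=\{\kappa\le\kappa_0\}$ and $H_j=\{\kappa_{j-1}<\kappa\le\kappa_j\}$.

Fix $j$ with $\mu(H_j)\ge1/d$. Suppose that the input density is at most $d$, that $|y_i|\le|f_\theta(x_i)|$, and that $y_i=0$ whenever $x_i$ lies in a band below $j$. With probability at least $0.97$, every $\Gamma$-minimizer then has
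$$|W|^2\le L^C\Lambda n/\kappa_j.$$
For $j\ge1$, this follows from Lemma 3, since $\sum_iy_i^2\le100n$ with probability at least $0.99$. For $j=0$, comparison with $W=0$ gives $|W|^2\le\Gamma/\lambda\le36\Gamma m$.

By Lemma 5, with probability at least $0.96$, every $\Gamma$-minimizer satisfies
$$\mathbb E\big[\mathbf 1_{H_j}\ell(f_W,f_\theta)\big]\ge c_2\,\mu(H_j)-L^C\sqrt{\Lambda n/N}.\tag{12}$$

*Proof of Theorem 1.* Take $\Lambda=2$. There are $O(L)$ bands, so one of them, $H$, has measure at least $c/L$. Divide (12) by $\mu(H)$.

Now suppose that $h(x)^\top h(x')$ depends only on $x^\top x'$. Then $s$ and $\rho$ are constant, and we may assume $s>0$. Each rotation $R$ induces an orthogonal $U$ with $u(Rx)=Uu(x)$, so $U^\top Q_0U$ is also a maximizer. Strict concavity of the logarithm gives $q(Rx)=q(x)$ almost everywhere. Hence $\kappa$ is almost everywhere constant, and one band has full measure. $\square$

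*Proof of Theorem 2(1).* Take $\Lambda=d^{\eta/2}$. The bands $H_0,\dots,H_J$ cover the sphere, for some $J$ independent of $d$ and $h$. Choose $M>1$ with $100(1+\tau)/(M-1)\le c_2/2$, and let $j$ maximize $M^{-j}\mu(H_j)$. With $G=\bigcup_{i\ge j}H_i$,
$$\mu(H_j)\ge\frac{M^{-J}}{J+1},\qquad\mu(G^c)\le\frac{\mu(H_j)}{M-1}.$$
We have $\mathbb E_\theta\mathcal R(f_\theta)\le\mathbb E_{\theta,x}[\mathbf 1_{G^c}|f_\theta|]\le\mu(G^c)$. So $(1+\tau)\mathcal R(f_\theta)\le c_2\mu(H_j)/2$ with probability at least $0.99$. On the other hand, (12) gives $\mathcal R(f_W)\ge c_2\mu(H_j)-L^Cd^{-\eta/4}$. Take $\epsilon=c_2M^{-J}/(4J+4)$. $\square$

*Proof of Theorem 2(2).* Let $\bar\kappa$ be the larger of $1/m$ and a median of $\kappa$. Apply Lemma 5 to $\{\kappa\le\bar\kappa\}$. With $c=c_2/4$, the hypothesis forces $B^2\bar\kappa\ge N/L^{C'}$ for a constant $C'$. Take $C=C'+1$ in the theorem, so that $B^2\bar\kappa\ge nL>1$.

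Since $B^2\le m$, it follows that $\bar\kappa$ is the median. So $G=\{\kappa\ge\bar\kappa\}$ has measure at least $1/2$. Apply Lemma 3 to $y_i=\xi_i\mathbf 1_G(x_i)$, for which $S\le n/\bar\kappa\le B^2/L$. With probability $1-o(1)$, the sample is separated, $|V|\le B$, and $\frac1n\sum_i|f_V(x_i)-y_i|=o(1)$. Use $W=V$ on this event and $W=0$ otherwise. The expected supremum is then at least $1/2-o(1)$. $\square$

## Appendix C. Proofs for Section 4

In this appendix, $h=h_\star$ and $L=\log(dDmn)$.

### C.1 Expressivity

Split $p=\nu_1+\dots+\nu_k$ with $\nu_j\in\{\nu,\nu+1\}$. Each $(\beta_i^\top x)^{p_i}$ is a product of $k$ powers of $\beta_i^\top x$, the $j$-th of degree at most $\nu_j$. By monotonicity of $L_\omega$ norms in $\omega$, the product of their $L_2$ norms is at most $\|(\beta_i^\top x)^{p_i}\|_{L_2}\le1$.

By (4), a polynomial $P$ of degree at most $\nu_j$ equals $z^\top h$ for some $z$ with $\|z\|^2\le Cd^{\max\{\nu_j,\nu+t\}}\|P\|_{L_2}^2$. If $t>0$ and $k\le p+1$, the list in Section 2 shows that $p\equiv-1\pmod k$, so exactly one $\nu_j$ equals $\nu$. In all cases, therefore,
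$$(\beta_i^\top x)^{p_i}=\prod_jz_{ij}^\top h(x),\qquad\prod_j\|z_{ij}\|^2\le Cd^{p+t}=CN^2.$$
Choose $i$ uniformly and independently of $w$, and multiply $z_{i1}$ by $2r_\star\alpha_i$. Since $\mathbb E_wg_w(h(x))=1/2$, Lemma 2 gives a random $V$ with
$$\lambda\,\mathbb E|V|^2\le C\epsilon,\qquad\mathbb E|f_V(x)-f_\star(x)|\le C\epsilon\quad\text{for all }x.\tag{13}$$

### C.2 Generalization

**Lemma 6.** *If the input density is at most $d$, then for every initialization and every $R>0$,*
$$\mathbb E\sup_{|W|\le R}\Big|\frac1n\sum_i\xi_if_W(x_i)\Big|\le L^CR\Big(\frac1{\sqrt{Nn}}+\frac1n\Big).$$

*Proof.* Write $h_i=h(x_i)$. By Cauchy–Schwarz over the neurons, it suffices to bound, for fixed $w_0$, the $L_2$ norm of
$$X=\sup_{\|w\|\le1}\Big|\frac1n\sum_i\xi_i\,g_{w_0}(h_i)(w^\top h_i)^k\Big|.$$
For $\|w\|\le1$, the polynomial $w^\top h$ has squared $L_2(\mu)$ norm at most $d^{-(\nu+t)}$. By (F2) and the density bound, there is $\tau=L^Cd^{-(\nu+t)/2}$ with $\mathbb P(|w^\top h_1|>\tau/2)\le1/n$.

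*Small values.* Clip $w^\top h_i$ to $[-\tau,\tau]$ before taking the $k$-th power. The resulting function is $k\tau^{k-1}$-Lipschitz. By the contraction principle [16, Theorem 4.12], the clipped part of $X$ has $L_2$ norm at most $C\tau^{k-1}/\sqrt n$. By (3), this is at most $L^C/\sqrt{Nn}$.

*Large values.* Let $Z_b(w)=\#\{i:|w^\top h_i|>b\}$. Since $k\ge2$, the rest of $X$ is at most $\frac Cn\sum_bb^2\sup_{\|w\|\le1}Z_b(w)$, where $b$ runs over the $O(L)$ values $\tau,2\tau,4\tau,\ldots$ that are at most $1$.

We bound $Z_b$ by the PAC-Bayes margin argument [14]. Put $\bar Z_b=\mathbb EZ_b$. For each $w'$ the count is binomial, so $\mathbb E\exp(Z_b(w')-2\bar Z_b(w'))\le1$. Let $\varsigma^2=b^2/(8L)$, and let $Y$ be the average of this exponential over $w'\sim\mathsf N(0,\varsigma^2I)$. Then $\mathbb EY\le1$.

For every $\|w\|\le1$, the Donsker–Varadhan inequality with $w'\sim\mathsf N(w,\varsigma^2I)$ gives
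$$\tfrac12Z_b(w)\le\mathbb E_{w'}Z_b(w')\le2\,\mathbb E_{w'}\bar Z_b(w')+\frac1{2\varsigma^2}+\log Y\le6+\frac{4L}{b^2}+\log Y.$$
The first inequality uses the symmetry of the Gaussian. The last uses $\mathbb E_{w'}\bar Z_b(w')\le n(1/n+2e^{-L})\le3$. So $\sup_wZ_b(w)$ has $L_2$ norm at most $CL/b^2$, and the large values contribute at most $CL^2/n$. $\square$

### C.3 Proof of Theorem 3

By (F2) and the density bound, $f_\star(x_1)$ has second moment at most $L^Cr_\star^2$. Since $\ell(z,y)\le1+|z|$, Chebyshev's inequality gives $\widehat{\mathcal R}(f_\star)\le\mathcal R(f_\star)+\epsilon$ with probability at least $0.99$. By (13) and Markov's inequality, $\min\widehat{\mathcal R}_\lambda\le\widehat{\mathcal R}(f_\star)+C\epsilon$ with probability at least $0.99$. On these events, every $\Gamma$-minimizer has $\widehat{\mathcal R}(f_W)\le\Gamma\mathcal R(f_\star)+C\epsilon$.

Comparison with $W=0$ gives $|W|\le\sqrt{\Gamma/\lambda}=r_\star N\sqrt{\Gamma/\epsilon}$. By symmetrization, contraction and Lemma 6, the expected supremum of $|\mathcal R-\widehat{\mathcal R}|$ over this ball is at most
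$$L^Cr_\star\epsilon^{-1/2}\big(\sqrt{N/n}+N/n\big)\le\epsilon.$$
A last application of Markov's inequality completes the proof. $\square$

## Appendix D. Proofs for Section 5

Write $X\prec\sigma$ if $\|X\|_{L_\omega}\le\omega^C\sigma$ for all $\omega\ge L$. By Cauchy–Schwarz, $X\prec1$ and $Y\prec\sigma$ imply $XY\prec\sigma$. All Euclidean spaces below have dimension at most $e^{CL}$.

Let $z_1,z_2,\ldots$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $z_I=\bigotimes_{i\in I}z_i$. Tensor factors are always placed in the order of their indices. For a linear map $M$ defined on $E\otimes(\mathbb R^d)^{\otimes l}$, let
$$\sigma(M)=\sup_{v\in E,\ \|v\|=1}\|M(v\otimes\cdot)\|_{\rm HS}.$$

We use the noncommutative Khintchine inequality, obtained by integrating the tail bound in [22, Theorem 4.1.1]. For fixed matrices $A_i$ and independent standard Gaussians $\xi_i$,
$$\Big\|\sum_i\xi_iA_i\Big\|\prec\Big\|\sum_iA_i^\top A_i\Big\|^{1/2}+\Big\|\sum_iA_iA_i^\top\Big\|^{1/2}.$$
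For a map $T$ defined on $E\otimes\mathbb R^d$, taking $A_i=T(\cdot\otimes e_i)$ gives
$$\|T(\cdot\otimes z_1)\|\prec\sigma(T)+\|T\|.\tag{14}$$

### D.1 Absorbing Gaussian vectors into one mode

**Lemma 7.** *Let $M$ be a linear map defined on $E\otimes(\mathbb R^d)^{\otimes l}$, with $l\le p$. There are linear maps $\Xi_I:E\to E\otimes(\mathbb R^d)^{\otimes I}$ for $I\subseteq[l]$, depending on $z_1,\dots,z_l$, such that $\Xi_\emptyset=\mathrm{Id}$, $\|\Xi_I\|\prec1$, and*
$$\|MG\|\prec\sigma(M),\qquad\text{where }\ Gv=\sum_{I\subseteq[l]}(\Xi_Iv)\otimes z_{[l]\setminus I}.$$

*Proof.* We use induction on $l$. For $l=0$, we have $\|M\|=\sigma(M)$.

For $l\ge1$, move the last factor $\mathbb R^d$ from the input of $M$ to its output. The resulting map $M'$ has $\sigma(M')=\sigma(M)$. The induction hypothesis gives $\Xi'_I$ and $G'$ for $M'$. Put $T=M(G'\otimes\mathrm{Id})$, which is defined on $E\otimes\mathbb R^d$. It is independent of $z_l$, and
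$$\sigma(T)=\|M'G'\|\prec\sigma(M).$$

Let $\mathsf P$ project onto the eigenvectors of $T^\top T$ with eigenvalue above $\sigma(T)^2$. Then $\sigma(T)^2\mathsf P\preceq T^\top T$, and $\mathsf P=0$ if $T=0$. Also $(1-\mathsf P)T^\top T(1-\mathsf P)\preceq T^\top T$. Therefore
$$\sigma(\mathsf P)\le1,\qquad\|\mathsf P\|\le1,\qquad\sigma(T(1-\mathsf P))\le\sigma(T),\qquad\|T(1-\mathsf P)\|\le\sigma(T).$$

Define
$$\Xi v=\mathsf P(v\otimes z_l),\qquad Gv=(G'\otimes\mathrm{Id})(v\otimes z_l-\Xi v).$$
Then $MGv=T(1-\mathsf P)(v\otimes z_l)$. Applying (14) conditionally on $z_1,\dots,z_{l-1}$ gives $\|\Xi\|\prec1$ and $\|MG\|\prec\sigma(M)$. Finally, $G$ has the required form, with $\Xi_I=\Xi'_I$ and $\Xi_{I\cup\{l\}}=-(\Xi_I'\otimes\mathrm{Id})\,\Xi$ for $I\subseteq[l-1]$. $\square$

### D.2 Proof of Theorem 5

Write $P(x)=B(x,\dots,x)$, where $B\in(\mathbb R^D)^{\otimes k}\otimes(\mathbb R^d)^{\otimes p}$ is symmetric and traceless in its last $p$ slots. Let $z=p^{-1/2}\sum_{i\le p}z_i$, which is standard Gaussian, and put $\bar\sigma=\sigma(\mathbb E\|z\|^{2p})^{1/2}$. For unit $v$,
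$$p!\,\|B[v]_j\|^2=\mathbb E\|P(z)[v]_j\|^2\le\bar\sigma^2.\tag{15}$$

**The decoupled chaos.** Let $I_1,\dots,I_k$ be disjoint subsets of $[p]$, and let $J$ be the set of remaining indices. Contract $B$ with $z_J$. View the result as a $k$-tensor whose $j$-th mode is $E_j=\mathbb R^D\otimes(\mathbb R^d)^{\otimes I_j}$, and let $X(I_1,\dots,I_k)$ be its injective norm. We prove by induction on $|J|$ that
$$X(I_1,\dots,I_k)\prec d^{\nu/2}\bar\sigma.\tag{16}$$

Some $j$ has $|I_j|\le\lfloor p/k\rfloor=\nu$. View $B$ as a map $M$ from $E_j\otimes(\mathbb R^d)^{\otimes J}$ to $\bigotimes_{i\ne j}E_i$. A unit vector of $E_j$ has the form $\sum_\alpha v_\alpha\otimes e_\alpha$, with $v_\alpha\in\mathbb R^D$ and $\sum_\alpha\|v_\alpha\|\le d^{\nu/2}$. So (15) gives $\sigma(M)\le d^{\nu/2}\bar\sigma$.

With the maps of Lemma 7,
$$M(v\otimes z_J)=MGv-\sum_{\emptyset\ne I\subseteq J}M\big((\Xi_Iv)\otimes z_{J\setminus I}\big).$$
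Test this identity against unit vectors in the other modes. We obtain
$$X(I_1,\dots,I_k)\le\|MG\|+\sum_{\emptyset\ne I\subseteq J}\|\Xi_I\|\;X(I_1,\dots,I_j\cup I,\dots,I_k).$$
The sum is empty when $J=\emptyset$. Otherwise each of its terms has fewer remaining indices. This proves (16). In particular, $\|B(z_1,\dots,z_p)\|_{\rm inj}\prec d^{\nu/2}\bar\sigma$.

**Returning to the sphere.** The vectors $z_i-z/\sqrt p$ are jointly Gaussian and independent of $z$, and their cross-covariances are multiples of the identity. Since $B$ is traceless, Wick's formula gives
$$\mathbb E[B(z_1,\dots,z_p)\mid z]=p^{-p/2}P(z).$$
By Jensen's inequality, $\|P(z)\|_{\rm inj}\prec d^{\nu/2}\bar\sigma$. Now $P(z)=\|z\|^pP(x)$, where $x=z/\|z\|\sim\mu$ is independent of $\|z\|$. The $L_\omega$ norm of $\|z\|^p$ is at least its $L_2$ norm, and dividing by it proves the theorem. $\square$

### D.3 Proof of Theorem 4

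By duality, it suffices to bound $\mathbb E[b\langle P,v_1\otimes\cdots\otimes v_k\rangle]$ for tensor-valued harmonics $P$ of degree $p$ with $\|P\|_{L_2}=1$. Define symmetric matrices $S_j$ by
$$v^\top S_jv=\mathbb E\|P(x)[v]_j\|^2+\|v\|^2/D.$$
Each $S_j$ has trace $2$ and eigenvalues in $[1/D,2]$. Split mode $j$ into $O(L)$ spectral subspaces of $S_j$, on each of which the eigenvalues lie in an interval $(\sigma_j^2/2,\sigma_j^2]$. This splits $P$ into $O(L^k)$ blocks $P'$.

Theorem 5 gives $\|P'(x)\|_{\rm inj}\prec d^{\nu/2}\max_j\sigma_j$ for each block. Hence
$$U(x):=\sum_{P'}\frac{\|P'(x)\|_{\rm inj}}{\max_j\sigma_j}\prec d^{\nu/2}.$$
The component $v'_j$ of $v_j$ in one of the spectral subspaces satisfies $\sigma_j\|v_j'\|\le\sqrt2\,\|S_j^{1/2}v_j\|$. So, pointwise in $x$,
$$|\langle P,v_1\otimes\cdots\otimes v_k\rangle|\le\sqrt2\,U\sum_j\|S_j^{1/2}v_j\|\prod_{i\ne j}\|v_i\|.$$

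We have $\mathbb E\|S_j^{1/2}v_j\|^2\le q\operatorname{tr}S_j=2q$. The function $Z_j=b^2\prod_{i\ne j}\|v_i\|^2$ is at most $4^k$ and has mean at most $\eta$. Hölder's inequality and $\eta^{-1/L}\le e^p$ give
$$\mathbb E[U^2Z_j]\le C\|U\|_{L_{2L}}^2\,\eta^{1-1/L}\le L^Cd^\nu\eta.$$
By Cauchy–Schwarz, $|\mathbb E[b\langle P,v_1\otimes\cdots\otimes v_k\rangle]|^2\le L^Cd^\nu q\eta$. $\square$
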